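# *A priori* TSP in Planar and Doubling Metrics: A Tight Bound on the Master Tour Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *a priori* traveling salesman problem (TSP) with arbitrarily correlated active sets. Even for weighted planar graphs, the best published approximation guarantee is $O(\log n)$. We give a randomized $O(\sqrt{\log n})$-approximation for weighted graphs that exclude a fixed minor and for metrics of bounded doubling dimension. These classes include planar graphs and the Euclidean plane. If all scenarios have at most $s$ vertices, the factor is $O(\sqrt{\log s})$. The algorithm does not inspect the scenarios, and its guarantee holds against the master tour lower bound, which is the expected cost of reoptimizing. We also construct grid instances in which every tour exceeds this bound by a factor $\Omega(\sqrt{\log n})$. Hence the worst-case gap is $\Theta(\sqrt{\log n})$, both for planar graphs and for the Euclidean plane.

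**Keywords:** Traveling salesman problem · A priori optimization · Master tour · Planar graphs · Padded decompositions

## 1 Introduction

In *a priori* routing, one ordering of all clients is fixed in advance. On each day, the clients who need service are visited in that order. A basic question is how much this costs compared with computing a new optimal tour every day. We determine the order of growth of this loss for planar networks.

An instance of *a priori* TSP in the scenario model consists of an $n$-point metric $(V,d)$ and scenarios $S_1,\dots,S_m\subseteq V$ with probabilities $p_1,\dots,p_m$. A solution is a linear order on $V$. We write $\ell(S)$ for the length of the closed tour that visits $S$ in this order, and $T^*(S)$ for the length of an optimal tour on $S$. The objective is to minimize $\sum_j p_j\ell(S_j)$, and OPT denotes the minimum. Following van Ee, van Iersel, Janssen and Sitters [1], we call $\sum_j p_jT^*(S_j)$ the *master tour lower bound*. The ratio of OPT to this bound is the *master tour gap*.

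If vertices are active independently, constant-factor approximations are known [2, 3]. For arbitrary distributions, Schalekamp and Shmoys [4] obtained a randomized $O(\log n)$-approximation from tree embeddings [5]. Building on [6], van Ee et al. [1] showed that the gap can be $\Omega(\log n)$ in general metrics. They proposed studying restricted metrics. They proved APX-hardness for planar graphs, and left open whether the upper bound can be improved in the Euclidean plane.

Work on universal TSP, where one tour must be good for all subsets, gives the factor $O(\log n)$ for the plane [7], for doubling metrics [8] and for minor-free graphs [9, 10]. For the unweighted grid, Christodoulou and Sgouritsa [11] reached $O(\log n/\log\log n)$. Tree embeddings incur distortion $\Omega(\log n)$ already on series-parallel graphs [12]. The published lower bounds for universal tours in the plane are $\Omega((\log n/\log\log n)^{1/6})$ on the grid [9], and $\Omega(\sqrt{\log s/\log\log s})$ in terms of the size $s$ of the subset [13]. In both, the subset is chosen after the tour is known.

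Our algorithm needs one property of the metric. For $\beta\ge2$, call $(V,d)$ *$\beta$-decomposable* if for every $\Delta>0$ there is a random partition $\mathcal P$ into parts of diameter at most $\Delta$ such that

$$\Pr\big[d(x,V\setminus\mathcal P(x))\ge\Delta/\beta\big]\ge\tfrac12\qquad\text{for every }x\in V.$$

Here $\mathcal P(x)$ is the part containing $x$, and $d(x,\emptyset)=\infty$. We call $\mathcal P$ a *$\Delta$-partition*, and say that $x$ is *padded* if the displayed event occurs. Shortest path metrics of weighted graphs without a $K_r$ minor are $O(r)$-decomposable [14, 15]. Metrics of doubling dimension $k$ are $O(k)$-decomposable [16]. In both cases the partitions can be sampled in polynomial time. The property passes to subsets.

Our main result is that, for every $\beta$-decomposable metric and every $s\ge2$, there is a random order with

$$\mathbb E[\ell(S)]\le O\big(\beta^5\sqrt{\log s}\big)\,T^*(S)\qquad\text{for every }S\subseteq V\text{ with }|S|\le s.$$

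The idea is to give every vertex a random height and to let the tour follow steep ascents. The height is a sum of independent functions over $t=O(\log s)$ distance scales. These functions are modeled on the coordinates of Rao's embedding [17]. By cancellation, the expected variation of the height along an optimal tour is only $O(\sqrt t)$ times its length, for fixed $\beta$. The main step is to show that this variation also pays for all places, at all scales, where the height is not steep. This is analogous to Tanaka's formula, which relates the time a random walk spends near zero to its final displacement.

We first prove the lower bound on grids. We then construct tours from heights and analyze random heights on a bounded range of scales. After removing this restriction, we treat scenarios that miss few vertices, and close with open problems.

## 2 Master Tour Lower Bound on Grids

We force a tour to backtrack at many scales, an idea that goes back to Bertsimas and Grigni [18] and is also used in [9, 13]. Our polygon argument is related to the spiral chains of [13]. The scenarios are randomly placed Koch curves with a small angle. Such curves are familiar examples in the theory begun by Jones [19].

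**Theorem 1.** *For every $s\ge2$, there is an instance on a square grid with $O(s^2)$ vertices, with scenarios of size at most $s$, such that*

$$\mathrm{OPT}=\Omega\big(\sqrt{\log s}\big)\sum_jp_jT^*(S_j).$$

*This holds for both the graph metric and the Euclidean metric.*

*Proof.* The two metrics differ by a factor of at most $\sqrt2$, so we use the Euclidean one. We may assume that $s$ is large. Take the largest integer $q$ with $5^{q^2}<s$, and assume $q\ge100$. Put

$$t=q^2,\qquad \alpha=2\pi/q,\qquad \lambda=1/(3+2\cos\alpha)\in[1/5,1/4].$$

To *refine* a directed segment $e$, replace it by a path of five segments of length $\lambda|e|$ whose directions relative to $e$ are $0,\alpha,0,-\alpha,0$. This path has the same endpoints as $e$. Starting from a unit segment at the origin, refine all segments $t$ times. Level $j$ consists of $5^j$ segments of length $\lambda^j$, and the directions of consecutive segments differ by at most $\alpha$. The final curve has length $(5\lambda)^t\le(1-\alpha^2/5)^{-t}=O(1)$.

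For any directed segment $e$ of length $\lambda^j$, let $A(e)$ be the vertex set obtained by refining it $t-j$ times. All of $A(e)$ is within distance $|e|\sin\alpha\sum_{i\ge1}\lambda^i\le\alpha|e|$ of $e$.

If $e,e'$ are distinct non-consecutive segments of level $j$, then $A(e)$ and $A(e')$ are at distance at least $\lambda^j/2$. To see this, take the first level $i\le j$ at which their ancestors are distinct and non-consecutive. The parents of these ancestors are equal or consecutive. All children of these parents have directions within $2\alpha$ of the direction of the first parent. Projecting onto that direction gives distance at least $(\cos2\alpha-2\alpha)\lambda^i\ge\lambda^j/2$.

Let $V$ be the grid of mesh $\lambda^t/8$ in $[-8,8]^2$. It has $O(s^2)$ points. Rotate the curve about the origin by a uniform angle, and translate it by an independent uniform vector from the disc of radius 6. The scenario $S$ is obtained by rounding each vertex to a nearest grid point, with a fixed rule for ties. Then $|S|\le s$ and $T^*(S)=O(1)$. Write $\bar A(e)$ for the rounded set $A(e)$. After rounding, the separation above is still at least $\lambda^j/4$.

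Fix any order on $V$. Let $f$ be a segment of level $j-1$ with children $e_1,\dots,e_5$. Call $f$ a *backtrack of weight $\lambda^j$* if the earliest point $v_f$ of $\bar A(e_2)\cup\bar A(e_3)\cup\bar A(e_4)$ belongs to $\bar A(e_3)$. In that case every earlier point of $S$ is at distance at least $\lambda^j/4$ from $v_f$.

Distinct backtracks of the same level have distinct points $v_f$. So the backtracks at a point $v$ have total weight at most $4/3$ times the largest one. This is at most $16/3$ times the distance from $v$ to its predecessor in $S$. At the first point of $S$, the total weight is at most 1. If $W$ is the total weight of all backtracks, we obtain

$$\ell(S)\ge\tfrac3{16}(W-1).$$

Now let $j\ge t/2$. The segments $e_2,e_3,e_4$ are consecutive sides of a clockwise regular $q$-gon of circumradius at most $q\lambda^j\le1$. Before the random motion, its center is within distance 3 of the origin. For every rotation angle, the moved center $z$ is therefore uniform on a disc of radius 6 that contains the disc $\{|z|\le3\}$. Thus $|z|\le3$ with probability $1/4$. Conditional on this event, the angle is uniform and independent of $z$. Given also the placed polygon, $e_3$ is then a uniformly random side of it.

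For at least one side $e$, the set $\bar A(e)$ contains the earliest point of the union of these sets over all $q$ sides. Hence $f$ is a backtrack with probability at least $1/(4q)$, and

$$\mathbb E[W]\ge\sum_{t/2\le j\le t}\frac{5^{j-1}\lambda^j}{4q}\ge\frac q{40}.$$

It follows that $\mathbb E[\ell(S)]=\Omega(q)=\Omega(\sqrt{\log s})$ for every order. $\square$

By averaging, every random order on this grid has expected ratio $\Omega(\sqrt{\log s})$ on some fixed set $S$. If $S$ is the only scenario, then $\mathrm{OPT}=T^*(S)$. So Theorem 1 also limits the approximation ratio of every algorithm that does not inspect the scenarios.

## 3 Tours from Heights

From now on, $(V,d)$ is $\beta$-decomposable. By increasing $\beta$, we may assume that it is a power of two. A *scale* is a number $2^i$ with $i\in\mathbb Z$.

Fix a height function $h:V\to\mathbb R$. An ordered pair $(x,y)$ of distinct points is *steep* if $h(y)-h(x)\ge d(x,y)$, and *flat* if $|h(y)-h(x)|<d(x,y)$. We construct an order that respects all steep pairs and rarely separates nearby points of similar height.

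**Lemma 1.** *There is a random order $\prec$ on $V$, together with a partition $\mathcal C_\Delta$ into clusters for every scale $\Delta$, with the following properties.*

*(a) Every cluster of $\mathcal C_\Delta$ is an interval of $\prec$, has diameter at most $\Delta$, and lies in a cluster of $\mathcal C_{2\Delta}$.*

*(b) Every steep pair $(x,y)$ satisfies $x\prec y$.*

*(c) Suppose that $d(x,y)+|h(x)-h(y)|\le\delta$ for all $x,y\in A$, where $\delta\le\Delta/(64\beta)$. Then the expected number of clusters of $\mathcal C_\Delta$ that meet $A$ is at most $1+64\beta\delta/\Delta$.*

*Proof.* For $\Delta\ge\operatorname{diam}(V)$, put $\mathcal C_\Delta=\{V\}$. We obtain each further partition by refining the ordered partition $\mathcal C_{2\Delta}$.

Put $w=\Delta/(4\beta)$. To *slice* a set by a function $f$, draw a fresh uniform offset $\sigma\in[0,w)$. Group the points into cells by the value of $\lfloor(f(x)+\sigma)/w\rfloor$, and order the cells increasingly.

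First slice every cluster of $\mathcal C_{2\Delta}$ by $h$, and declare all cells open. Then repeat the following round until no cell is open.

1. Draw a fresh $\Delta$-partition $\mathcal P$, and put $g(x)=\min\{4w,\,d(x,V\setminus\mathcal P(x))\}$.
2. Slice every open cell by $h+g$.
3. If a resulting cell contains a padded point, split it according to $\mathcal P$. Order the new cells arbitrarily and declare them closed.

The closed cells form $\mathcal C_\Delta$. A point of an open cell is closed in each round with probability at least $1/2$, so the expected number of rounds is $O(\log n)$. Once $\Delta$ is below the smallest distance, all clusters are singletons. This defines $\prec$ and proves (a).

The function $g$ is 1-Lipschitz. This is clear within a part, and for $x,y$ in different parts both values lie in $[0,d(x,y)]$. On a cell treated in step 3, each of $h$ and $h+g$ varies by less than $w$. Since $g=4w$ at a padded point, we have $g>2w$ on the whole cell. Therefore step 3 never separates two points at distance at most $2w$.

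Let $(x,y)$ be steep. Then $h(x)\le h(y)$ and $(h+g)(x)\le(h+g)(y)$, so slicing never puts $y$ before $x$. If they share a cell in step 3, then $d(x,y)\le h(y)-h(x)<w$, so that step does not separate them. This proves (b).

For (c), put $\varepsilon=\delta/w\le1/16$. Call a nonempty intersection of $A$ with a cell a *piece*. Both $h$ and $h+g$ vary by at most $\delta$ on $A$. Slicing therefore splits a piece in two with probability at most $\varepsilon$, and otherwise leaves it intact. Step 3 never splits a piece.

In one round, an open piece leaves at most $1/2+\varepsilon$ open pieces in expectation, because any fixed point of it is padded with probability at least $1/2$. Thus one piece of $\mathcal C_{2\Delta}$ produces at most

$$1+\varepsilon+\varepsilon(1+\varepsilon)\sum_{i\ge0}(1/2+\varepsilon)^i\le1+4\varepsilon$$

pieces of $\mathcal C_\Delta$ in expectation. At scale $2^i\Delta$, the same bound holds with $2^{-i}\varepsilon$ in place of $\varepsilon$. The product over all these scales is at most $e^{8\varepsilon}\le1+16\varepsilon=1+64\beta\delta/\Delta$. $\square$

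Fix $S\subseteq V$ with $|S|\ge2$, and an optimal tour $x_1,\dots,x_k,x_{k+1}=x_1$ on $S$. The *variation* of a function $f:V\to\mathbb R$ is

$$\mathrm{TV}(f)=\sum_{i=1}^k|f(x_{i+1})-f(x_i)|.$$

A *step* is a pair $(x,y)$ of points of $S$ such that $y$ immediately follows $x$ in the restriction of $\prec$ to $S$. It suffices to pay for the flat steps.

**Lemma 2.** *For the order of Lemma 1, let $Z$ be the total length of the flat steps. Then*

$$\ell(S)\le2Z+\mathrm{TV}(h)+T^*(S).$$

*Proof.* By Lemma 1(b), each step is steep or flat. The height increments of all steps sum to the height difference between the last and first points, which is at most $\mathrm{TV}(h)$. The flat steps contribute at least $-Z$ to this sum. Hence the steep steps have total height increment at most $\mathrm{TV}(h)+Z$, and their total length is no larger. The edge that closes the tour has length at most $T^*(S)$. $\square$

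## 4 Random Heights

Fix a scale $\Delta$ and an integer $t\ge1$, and let $\mathcal R=\{\Delta,\Delta/2,\dots,\Delta/2^t\}$. For $R\in\mathcal R$, put

$$\rho=\rho_R=\frac R{1024\beta}.$$

To sample a *wave of scale $R$*, draw a $\rho$-partition $\mathcal P$. Give each part $P$ an independent uniform coefficient $a_P\in\{-5,-4,\dots,5\}$, and put

$$\zeta(x)=R\,a_{\mathcal P(x)}\min\Big\{1,\ \frac\beta\rho\,d(x,V\setminus\mathcal P(x))\Big\}.$$

For each $R\in\mathcal R$, independently draw an integer $M_R$ with $\Pr[M_R=i]=2^{-i-1}$ for $i\ge0$, and then draw $M_R$ independent waves of scale $R$. The height $h$ is the sum of all these waves.

The geometric distribution allows us to perturb $h$ in the analysis. Let $\zeta_1,\zeta_2$ be two further independent waves of scale $R$. Then $h+\zeta_1+\zeta_2$ is distributed as $h$ conditioned on $M_R\ge2$, an event of probability $1/4$. So every nonnegative functional $\Phi$ satisfies

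$$\mathbb E[\Phi(h+\zeta_1+\zeta_2)]\le4\,\mathbb E[\Phi(h)].\tag{1}$$

We keep the set $S$ and its optimal tour from Sect. 3. They are used only in the analysis.

**Lemma 3.** $\mathbb E[\mathrm{TV}(h)]=O(\beta^2\sqrt t)\,T^*(S)$.

*Proof.* A wave of scale $R$ satisfies

$$|\zeta(x)-\zeta(y)|\le\frac{10R\beta}\rho\,d(x,y)=O(\beta^2)\,d(x,y).$$

Within a part, this follows from the triangle inequality. For points in different parts, both $|\zeta(x)|$ and $|\zeta(y)|$ are at most $5R\beta\,d(x,y)/\rho$.

Given the numbers $M_R$, the waves are independent and have mean zero. Since $\mathbb E[M_R]=1$, we get $\mathbb E[(h(x)-h(y))^2]=O(\beta^4t)\,d(x,y)^2$. Apply the Cauchy–Schwarz inequality to each edge of the optimal tour. $\square$

For $f:V\to\mathbb R$ and $\theta\in\mathbb R$, define the set of *crossing points*

$$X_f(\theta)=\{x_i:\theta\text{ lies in the closed interval with endpoints }f(x_i),f(x_{i+1})\}.$$

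Then $\int|X_f(\theta)|\,d\theta=\mathrm{TV}(f)$, a discrete form of Banach's indicatrix formula. A set is *$r$-separated* if all distances between its distinct points exceed $r$. Let $N_r(X)$ be the largest size of an $r$-separated subset of $X$, and put

$$\Psi_f(r)=\int_{\mathbb R}N_r(X_f(\theta))\,d\theta.$$

This potential is nonincreasing in $r$ and lies between 0 and $\mathrm{TV}(f)$. We will charge the flat pairs at distance about $R$ to its decrease between $\rho$ and $8R$. The next lemma shows how pairs of crossing points produce such a decrease.

**Lemma 4.** *Let $U\subseteq X$ be $\rho$-separated. Suppose that every $u\in U$ has a partner $v(u)\in X$ with $R-2\rho\le d(u,v(u))\le2R+2\rho$. Then*

$$N_\rho(X)-N_{8R}(X)\ge|U|/2.$$

*Proof.* Let $W$ be a largest $8R$-separated subset of $X$. Let $W_0$ consist of those $w\in W$ that have a point $u_w\in U$ within distance $\rho$. The set $U\cup(W\setminus W_0)$ is $\rho$-separated and has size $|U|+|W|-|W_0|$.

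For $w\in W_0$, we have $\rho<d(w,v(u_w))<3R$. Hence $W\cup\{v(u_w):w\in W_0\}$ is also $\rho$-separated, and has size $|W|+|W_0|$. The average of the two sizes is $|W|+|U|/2$. $\square$

Next we show that two extra waves turn a flat pair into a pair of crossing points, for a whole interval of heights.

**Lemma 5.** *Fix $h$, and let $x,y\in S$ be a flat pair with $R\le d(x,y)<2R$. Let $f=h+\zeta_1+\zeta_2$, where $\zeta_1,\zeta_2$ are independent waves of scale $R$. With probability at least $c_0=11^{-8}/4$, there is an interval*

$$J\subseteq[h(x)-3R,\ h(x)+3R]$$

*of length $R$ with the following property. For every $\theta\in J$, the set $X_f(\theta)$ contains a point within distance $\rho$ of $x$ and a point within distance $\rho$ of $y$.*

*Proof.* Follow the optimal tour from $x$, and let $x'$ be the first point at distance more than $\rho$ from $x$. It exists because the tour visits $y$. Let $I_x$ be the interval with endpoints $f(x),f(x')$. For each $\theta\in I_x$, some tour edge between $x$ and $x'$ crosses height $\theta$. Its first endpoint belongs to $X_f(\theta)$ and is within distance $\rho$ of $x$. Define $y'$ and $I_y$ in the same way. It suffices to find $J\subseteq I_x\cap I_y$.

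Let $\mathcal P_1,\mathcal P_2$ be the partitions of the two waves. With probability at least $1/4$, the point $x$ is padded in $\mathcal P_1$ and $y$ is padded in $\mathcal P_2$. Fix such partitions. At most eight coefficients affect $x,x',y,y'$, so it is enough to exhibit one successful choice of them.

Give $\mathcal P_1(x)$ a coefficient $a$, give $\mathcal P_2(y)$ a coefficient $b\in\{-5,5\}$, and set the other relevant coefficients to zero. Since parts have diameter at most $\rho$, we have $x',y\notin\mathcal P_1(x)$ and $x,y'\notin\mathcal P_2(y)$. Measure heights from $h(x)$ in units of $R$. Flatness gives $|h(y)|<2$, and therefore:

- $f(x)=a$;
- $f(y)>3$ if $b=5$, and $f(y)<-3$ if $b=-5$;
- $f(x')=u_b$ depends only on $b$, and $u_{-5}\le u_5$;
- $f(y')$ depends only on $a$.

Suppose first that $u_{-5}\ge-1$. Take $a=-3$, so that $I_x\supseteq[-3,-1]$ for either value of $b$. If $f(y')\ge-2$, take $b=-5$ and $J=[-3,-2]$. Otherwise take $b=5$ and $J=[-2,-1]$. The case $u_5\le1$ is symmetric.

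In the remaining case, $u_{-5}<-1$ and $u_5>1$. Take $a=0$. If $f(y')\ge0$, take $b=-5$ and $J=[-1,0]$. Otherwise take $b=5$ and $J=[0,1]$. $\square$

Let $Y_R$ be the set of points $x\in S$ that form a flat pair with some $y\in S$ at distance in $[R,2R)$. By a fixed rule, choose a maximal subset $F_R\subseteq Y_R$ such that any two distinct $x,z\in F_R$ satisfy

$$d(x,z)>3\rho\quad\text{or}\quad|h(x)-h(z)|>6R.\tag{2}$$

These sets depend on $h$, but not on the random choices of Lemma 1.

**Lemma 6.** $\displaystyle\sum_{R\in\mathcal R}R\,\mathbb E|F_R|=O(\log\beta)\,\mathbb E[\mathrm{TV}(h)]$.

*Proof.* Fix $R$ and $h$, and choose a flat partner at distance in $[R,2R)$ for each $x\in F_R$. Draw $f=h+\zeta_1+\zeta_2$ as in Lemma 5. Call $x$ *successful* if the conclusion of that lemma holds, and let $J_x$ be its interval.

Fix $\theta$. Any two successful points whose intervals contain $\theta$ differ in $h$ by at most $6R$. By (2), they are more than $3\rho$ apart. Each has a point of $X_f(\theta)$ within distance $\rho$, and so does its partner. The crossing points near the successful points are thus distinct and satisfy the hypothesis of Lemma 4. Consequently,

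$$N_\rho(X_f(\theta))-N_{8R}(X_f(\theta))\ge\tfrac12\,\big|\{x\in F_R\text{ successful}:\theta\in J_x\}\big|.$$

Integrate over $\theta$ and take expectations, first over the two waves and then over $h$. Lemma 5 and (1) give

$$\frac{c_0}2\,R\,\mathbb E|F_R|\le\mathbb E\big[\Psi_f(\rho_R)-\Psi_f(8R)\big]\le4\,\mathbb E\big[\Psi_h(\rho_R)-\Psi_h(8R)\big].$$

Write each difference on the right as a sum of terms $\Psi_h(r)-\Psi_h(2r)$ over scales $r$. As $R$ ranges over $\mathcal R$, each such term occurs at most $\log_2(8192\beta)$ times. The terms are nonnegative, and their sum over all scales $r$ is at most $\mathrm{TV}(h)$. $\square$

**Theorem 2.** *Let $(V,d)$ be $\beta$-decomposable, let $\Delta$ be a scale, and let $t\ge1$ be an integer. There is a random order such that every $S\subseteq V$ of diameter at most $\Delta$ satisfies*

$$\mathbb E[\ell(S)]\le O(\beta^4\sqrt t)\,T^*(S)+2|S|\,2^{-t}\Delta.$$

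*Proof.* Draw $h$ as above and apply Lemma 1. Condition on $h$, and fix $R\in\mathcal R$. By maximality of $F_R$, the set $Y_R$ is covered by the sets

$$\{v\in V: d(v,x)\le3\rho,\ |h(v)-h(x)|\le6R\},\qquad x\in F_R.$$

Divide each of them into $6R/\rho=O(\beta)$ subsets on which $h$ varies by at most $2\rho$. Lemma 1(c) applies to each subset at scale $R/2$, with $\delta=8\rho=(R/2)/(64\beta)$. So each subset meets at most two clusters of $\mathcal C_{R/2}$ in expectation.

A flat step of length in $[R,2R)$ starts in $Y_R$ and leaves its cluster of $\mathcal C_{R/2}$. Since clusters are intervals of the order, at most one step leaves each cluster. The expected total length of these steps is therefore $O(\beta)R|F_R|$.

No step is longer than $\Delta$, and the steps shorter than $2^{-t}\Delta$ have total length at most $|S|2^{-t}\Delta$. By Lemmas 6 and 3, the total length $Z$ of the flat steps satisfies

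$$\mathbb E[Z]\le O(\beta^3\log\beta\,\sqrt t)\,T^*(S)+|S|2^{-t}\Delta.$$

Lemmas 2 and 3 complete the proof. $\square$

## 5 Small and General Scenarios

We now remove the diameter restriction and the additive term. To do so, we use a separate height function for each block of about $\log s$ scales.

**Theorem 3.** *Let $(V,d)$ be $\beta$-decomposable and let $s\ge2$. There is a random order on $V$ such that*

$$\mathbb E[\ell(S)]\le O\big(\beta^5\sqrt{\log s}\big)\,T^*(S)$$

*for every $S\subseteq V$ with $|S|\le s$. If the $\Delta$-partitions can be sampled in polynomial time, then the order can be sampled in expected polynomial time.*

*Proof.* Put $t=\lceil\log_2s\rceil$ and $\Delta_b=2^{bt}$ for $b\in\mathbb Z$. Apply Lemma 1 with height zero, and keep only the unordered partitions $\mathcal H_b=\mathcal C_{\Delta_b}$. Choose a representative point in each cluster.

For each $b$, draw an independent order $\prec_b$ from Theorem 2 with parameters $\Delta_b$ and $t$. The *children* of a cluster $Q\in\mathcal H_b$ are the clusters of $\mathcal H_{b-1}$ inside it. Order them by applying $\prec_b$ to their representatives. Doing this at all levels defines an order on $V$.

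Only the scales between the smallest and largest distances require work. Their number is polynomial in the input size. Each application of Lemma 1 uses $O(\log n)$ rounds per scale in expectation, which gives the running time.

Fix $S$ with $2\le|S|\le s$, and put $L=T^*(S)$. Let $k_b$ be the number of edges of its optimal tour whose endpoints are separated by $\mathcal H_b$. By Lemma 1(c), a pair $x,y$ is separated with probability at most $64\beta\,d(x,y)/\Delta_b$. For pairs too far apart for that lemma, this bound is trivial. Hence

$$\mathbb E[k_b]\le64\beta L/\Delta_b.\tag{3}$$

Let $\mathcal Q_b$ consist of the clusters of $\mathcal H_b$ with at least two children that meet $S$. For $Q\in\mathcal Q_b$, let $S_Q$ be the set of representatives of those children. The optimal tour leaves each such child, so

$$\sum_{Q\in\mathcal Q_b}|S_Q|\le k_{b-1}.\tag{4}$$

Let $C_b$ be the total length of the steps whose endpoints share a cluster of $\mathcal H_b$ but not of $\mathcal H_{b-1}$. Then $\ell(S)\le L+\sum_bC_b$. Write $\ell_b$ for tour length under $\prec_b$. Moving both endpoints of each step to their representatives gives

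$$C_b\le\sum_{Q\in\mathcal Q_b}\ell_b(S_Q)+2\Delta_{b-1}k_{b-1}.$$

To obtain a tour on $S\cap Q$, replace each excursion of the optimal tour outside $Q$ by one edge of length at most $\Delta_b$. Over all $Q$, there are at most $k_b$ excursions. Adding detours to the representatives and shortcutting yields

$$\sum_{Q\in\mathcal Q_b}T^*(S_Q)\le L+\Delta_bk_b+2\Delta_{b-1}k_{b-1}.$$

Condition on the partitions and apply Theorem 2 to each $S_Q$, which has diameter at most $\Delta_b$. The additive term is $2|S_Q|\Delta_{b-1}$. Using (3) and (4), we obtain

$$\mathbb E[C_b]=O(\beta^5\sqrt t)\,L\qquad\text{for every }b.\tag{5}$$

We need (5) for only two values of $b$. Since $C_b\le s\Delta_b$, the indices with $\Delta_b\le L/s$ contribute at most $2L$ in total. Since $C_b\le k_{b-1}L$, the indices with $\Delta_{b-1}\ge L$ contribute at most $128\beta L$ in expectation, by (3). Every remaining index satisfies $2^{-t}L<\Delta_b<2^tL$, and there are at most two of these. $\square$

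The order does not depend on the scenarios. Averaging over them, and using the decompositions of [15, 16], gives the following result. One can always take $s=n$.

**Corollary 1.** *Suppose that all scenarios have at most $s\ge2$ vertices. On weighted graphs excluding a fixed minor, and on metrics of bounded doubling dimension, a priori TSP has a randomized $O(\sqrt{\log s})$-approximation relative to the master tour lower bound. The algorithm needs no information on the distribution other than $s$.*

Combining this with Theorem 1 determines the gap.

**Corollary 2.** *The largest master tour gap of an instance with at most $n$ vertices is $\Theta(\sqrt{\log n})$ in each of the following classes:*

*(a) weighted graphs from any fixed proper minor-closed class that contains all planar graphs;*

*(b) point sets in Euclidean space of any fixed dimension at least two.*

*With scenarios of size at most $s$ and no bound on $n$, the supremum of the gap in these classes is $\Theta(\sqrt{\log s})$.*

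Through the relation observed in [1], Corollary 1 also holds for the Probabilistic MST under Closest Ancestor of Boria et al. [20]. Cut the tour open at the root to obtain a path. This path costs at most $\ell(S)$ in scenario $S$, while every tree spanning $S$ costs at least $T^*(S)/2$.

## 6 Big Scenarios

When each scenario misses at most $c\le\lceil n/2\rceil$ vertices, an optimal tour on $V$ is a $(1+c/2)$-approximation [1]. Treating the missing vertices separately gives a much smaller dependence on $c$. Here the algorithm does use the list of scenarios.

**Theorem 4.** *Suppose that $|S_j|\ge n-c$ for all $j$, where $c\ge2$. Then a priori TSP has a randomized $O(\sqrt{\log c})$-approximation on the metrics of Corollary 1, and a randomized $O(\log c)$-approximation on all metrics.*

*Proof.* Run Christofides' algorithm [21] on each scenario, and let $W$ be a scenario whose tour is shortest. This tour has length at most $\frac32T^*(S_j)$ for every $j$. Visit $W$ in that order. Then visit the at most $c$ points of $V\setminus W$ in the random order of Theorem 3. For a general metric, use the order of [4] on $V\setminus W$ instead.

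In scenario $S_j$, the first part costs at most $\frac32T^*(S_j)$. The two connecting edges together cost at most $2\operatorname{diam}(S_j)\le T^*(S_j)$. The second part has expected cost $O(\sqrt{\log c})$, respectively $O(\log c)$, times $T^*(S_j\setminus W)\le T^*(S_j)$. $\square$

## 7 Conclusion

In planar graphs and in the Euclidean plane, the worst-case loss from fixing a tour before seeing a correlated active set is $\Theta(\sqrt{\log n})$. A random tour achieves this bound without any knowledge of the distribution.

Three questions remain. First, Theorem 1 is not a computational hardness result. It does not exclude a better approximation that uses the scenarios together with a stronger lower bound. Second, our guarantee holds in expectation for each fixed set, and we do not know whether one tour can achieve it for all sets at once. Third, we have not optimized the dependence on $\beta$. Every metric is $O(\log n)$-decomposable, so a bound of $O(\sqrt{\beta\log n})$ would contain both the planar case and the general $O(\log n)$ guarantee.
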